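# Tight Bounds for Best Responses and Information Release in Bayesian Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian strategic classification model of Cohen, Sharifi-Malvajerdi, Stangl, Vakilian and Ziani (2024), agents hold a prior over $n$ candidate classifiers, and the learner may announce any subset that contains the deployed one. Cohen et al. proved that an exact best response requires $\Omega(2^n/\sqrt n)$ calls to a projection oracle. We determine the oracle complexity of both exact and approximate best responses up to constant factors. It is $\Theta(2^n)$ for exact responses. For every fixed additive error $\epsilon\in(0,1)$ it is $\Theta(\sqrt n\,\beta(\epsilon)^n)$, where $\beta(\epsilon)=\epsilon^\epsilon(2/(1+\epsilon))^{1+\epsilon}>1$. We also give a formula that captures the complexity of each individual posterior up to a factor $O(n^2)$.

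We then consider the learner's problem for threshold classifiers, which was known to be NP-hard in general and solvable in time $O(n^3)$ for uniform priors. We show that it admits no nontrivial worst-case approximation unless P = NP. For arbitrary priors, we nevertheless give an exact pseudo-polynomial algorithm, and a fully polynomial approximation scheme when the thresholds are randomly perturbed. For uniform priors we reduce the running time to $O(n^2\log n)$.

## 1 Introduction

People prepare for decisions whose rules they only partly know. A student may have heard several rumors about an admissions cutoff, and a borrower may know of several scoring formulas that a bank could be using. Each must decide how much effort to spend, and on what. The institution, in turn, can influence that decision by ruling out some of the possibilities.

Cohen et al. (2024) model this interaction as a game. Agents share a prior over classifiers, the learner truthfully narrows it to a subset, and each agent maximizes her posterior probability of acceptance minus her cost. The game poses one computational problem for each side.

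For the agents, Cohen et al. prove that an exact best response to $n$ classifiers requires $\Omega(2^n/\sqrt n)$ oracle calls (their Theorem 3.1), while exhaustive search uses $2^n$. In their hard instances, however, an agent who does nothing loses less than $1/n$ in utility. The bound therefore says nothing about an agent who will settle for a response within $0.01$ of optimal.

For the learner, they prove NP-hardness with threshold classifiers (their Theorem 4.6) and give an $O(n^3)$ algorithm for discrete uniform priors (their Theorem 4.13). Here too the hardness concerns exact solutions, since the accuracy gap in their reduction can be exponentially small.

This leads to our question: *how hard is it for either side to play nearly optimally under an arbitrary prior?*

**Summary of contributions:**

- Our main result (Theorem 3.1) gives matching upper and lower bounds for the agents' problem. Exact responses take $\Theta(2^n)$ oracle calls. Responses with fixed additive error $\epsilon\in(0,1)$ take $\Theta(\sqrt n\,\beta(\epsilon)^n)$ calls in the worst case. Thus any constant error allows an exponential saving over exhaustive search, yet the complexity stays exponential for every constant error below the trivial value $1$.
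- For the uniform posterior, our bounds are within a factor $24$ of each other for all $n$ and $\epsilon$. For every other posterior we give an explicit formula that is accurate up to a factor $O(n^2)$.
- For the learner, it is NP-hard to distinguish instances where some release is perfectly accurate from instances where every release lets all unqualified agents pass (Theorem 4.2).
- We compute an optimal release for any prior with integer weights of total $W$ in time $O(n^2W^2)$, and for the uniform prior in time $O(n^2\log n)$ (Theorems 4.4 and 4.5).
- For arbitrary real weights, we compute a polynomial-size list of releases that reproduces the effect of every release on all agents who are not nearly indifferent (Theorem 4.6). This gives a fully polynomial additive approximation scheme under random perturbation of the thresholds (Theorem 4.7).

**Related Work.** Strategic classification goes back to Brückner and Scheffer (2011) and Hardt et al. (2016). Ghalme et al. (2021) compare publishing a classifier with hiding it. Closest to our work is Cohen et al. (2024), from whom we take the model, the oracle, the use of a hidden set in the lower bound, and the description of a release by a cutoff. Later work studies fairness under partial information (Avasarala et al., 2025), disclosure in online learning (Shao et al., 2025), and the joint design of a classifier and an ambiguity set (Hikri and Rosenfeld, 2026). To our knowledge, the three theorems of Cohen et al. cited above have not previously been improved.

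Several of our techniques have precedents elsewhere. Planting one better set in an additive instance is a standard way to separate value queries from demand queries (see Blumrosen and Nisan, 2009), and our bound for $\epsilon=0$ needs little more. For $\epsilon>0$ we solve a fractional covering problem. With equal weights, its integral version is the asymmetric covering code problem of Cooper, Ellis and Kahng (2002), who determine the order of magnitude for constant radius and leave linear radius open. The lower bound in our Lemma 3.4 is a variant of their sphere-covering argument. Esmer et al. (2022, 2023) use related covering families for multiplicative approximation with a membership oracle, and handle weights by rounding at a cost of $2^{o(n)}$. We handle weights with exponential clocks instead, which is what yields constant factors.

On the learner's side, we use dynamic programming in the style of Lawler and Moore (1969) and rounding in the style of Ibarra and Kim (1975). Smoothed analysis is due to Spielman and Teng (2004), and Beier and Vöcking (2006) connected it to pseudo-polynomial algorithms. Gan et al. (2023) study nearly indifferent followers in general Stackelberg games.

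## 2 Model

We use the model of Cohen et al. (2024). An agent is a point $x\in\mathcal X$ drawn from a distribution $D$, and her true label is $f(x)\in\{0,1\}$. She can move to $z$ at cost $c(x,z)\ge0$. The learner deploys a fixed classifier $h$. The agents share a prior $\pi$ whose support is a finite set of classifiers containing $h$.

**The Game.** A *release* is a subset $H$ of the support of $\pi$ with $h\in H$. After seeing $H$, an agent conditions the prior on $H$, and her utility for moving to $z$ is
$$u_x(z,H)=\Pr_{h'\sim\pi|_H}[h'(z)=1]-c(x,z).$$
She moves to a maximizer $\mathrm{BR}(x,H)$, choosing a cheapest one if there are several. The learner seeks a release that maximizes the accuracy
$$U(H)=\Pr_{x\sim D}\big[h(\mathrm{BR}(x,H))=f(x)\big].$$

## 3 The Agents' Best Response Problem

Fix an agent $x$ and a posterior $P$ that gives probability $p_i>0$ to classifier $h_i$, for $i\in[n]$. Write $P(S)=\sum_{i\in S}p_i$. The utility of a point $z$ is
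$$u(z)=P(\{i:h_i(z)=1\})-c(x,z).$$
We call $z$ an *$\epsilon$-best response* if $u(z)\ge\max_{z'}u(z')-\epsilon$.

The oracle of Cohen et al. takes disjoint sets $I^+,I^-\subseteq[n]$. It returns a cheapest point that is accepted by all classifiers in $I^+$ and rejected by all classifiers in $I^-$, or reports that the region is empty. As in their work, these minima are assumed to be attained. An algorithm knows $x$, $c$, $P$ and $\epsilon$. In our lower bounds it may also evaluate the classifiers at finitely many points for free.

Let $Q(P,\epsilon)$ be the least number of oracle calls with which a randomized algorithm finds an $\epsilon$-best response with probability at least $2/3$ on every instance with posterior $P$. Define
$$\beta(\epsilon)=\epsilon^\epsilon\Big(\frac2{1+\epsilon}\Big)^{1+\epsilon},\qquad \Lambda(P,\epsilon)=\sup_{\lambda\ge0}\ e^{-\lambda\epsilon}\prod_{i=1}^n\big(2-e^{-\lambda p_i}\big).$$

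**Theorem 3.1 (Oracle Complexity of Best Responses).** *Let $0\le\epsilon<1$.*

1. *For every $P$, we have $2^n/3\le Q(P,0)\le 2^n$.*
2. *For fixed $\epsilon>0$, we have $\max_PQ(P,\epsilon)=\Theta(\sqrt n\,\beta(\epsilon)^n)$, with constants depending only on $\epsilon$.*
3. *If $P$ is uniform and $m=\lfloor\epsilon n\rfloor$, then $N/12\le Q(P,\epsilon)\le2N$, where*
$$N=2^{n+m}\Big/\sum_{j=0}^m\binom{n+m}{j}.$$
4. *For every $P$, we have $\Lambda(P,\epsilon)/3\le Q(P,\epsilon)\le2(n+1)^2\Lambda(P,\epsilon)$.*

*The lower bounds hold for $\mathcal X=\mathbb R^2$ with any prescribed norm as the cost. The upper bounds hold for all classifiers and costs, and use nonadaptive calls.*

For example, $\beta(0.1)\approx1.533$ and $\beta(0.5)\approx1.089$. Subsection 3.1 reduces the theorem to a covering problem. Subsection 3.2 estimates the value of that problem for each posterior, and Subsection 3.3 finds the worst case.

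### 3.1 A Reduction to Fractional Covering

**Definition 3.2.** A set $T$ *covers* $S\subseteq[n]$ if $T\subseteq S$ and $P(S\setminus T)\le\epsilon$. A *fractional cover* is a family of weights $y_T\ge0$ such that $\sum_{T\text{ covers }S}y_T\ge1$ for every $S\subseteq[n]$. We write $\tau=\tau(P,\epsilon)$ for the least total weight of a fractional cover.

Double counting gives a way to bound $\tau$ from below. If $\nu$ is a measure on the subsets of $[n]$ with total mass $|\nu|$, and each $T$ covers $\nu$-mass at most $\gamma$, then
$$\tau\ge|\nu|/\gamma.\tag{1}$$

**Lemma 3.3.** *We have $\tau/3\le Q(P,\epsilon)\le2\tau$. The lower bound holds in $\mathbb R^2$ with any norm cost.*

*Proof of Lemma 3.3.* Since $\epsilon<1$, no set covers both $\emptyset$ and $[n]$. Hence $\tau\ge2$.

For the upper bound, take an optimal fractional cover $y$ and draw $\lfloor2\tau\rfloor\ge3\tau/2$ sets independently from the distribution $y/\tau$. For each drawn set $T$, call the oracle on $(T,\emptyset)$ to obtain a point $z_T$, if one exists. Output the point with the largest score $P(T)-c(x,z_T)$. Its utility is at least its score.

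Let $z^\star$ be a best response, and let $S$ be the set of classifiers that accept it. With probability at least $1-e^{-3/2}>2/3$, some drawn set $T$ covers $S$. Then $c(x,z_T)\le c(x,z^\star)$ and $P(T)\ge P(S)-\epsilon$, so the score of $z_T$ is at least $u(z^\star)-\epsilon$.

For the lower bound, place the agent at the origin. The *null instance* has a distinct point $z_A$ of norm $P(A)$ for each $A\subseteq[n]$, accepted by exactly the classifiers in $A$. All other points are rejected by every classifier. No point has positive utility, and the unique answer to the call $(I^+,I^-)$ is $z_{I^+}$.

Choose $\epsilon'$ with $\epsilon<\epsilon'<\min\{P(A):P(A)>\epsilon\}$. For a set $S$ with $P(S)>\epsilon$, form a *planted instance* as follows. Pick a point $z^\star$ of norm $P(S)-\epsilon'>0$ in a uniformly random direction, and let exactly the classifiers in $S$ accept it. Almost surely $z^\star$ is none of the points $z_A$. Its utility is $\epsilon'$, so it is the only $\epsilon$-best response. The answer to a call can change only if $I^+\subseteq S$ and $P(S)-\epsilon'\le P(I^+)$. By the choice of $\epsilon'$, this means that $I^+$ covers $S$.

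Consider a correct algorithm that makes at most $Q$ calls. Let $y_T$ be the probability that, on the null instance, it makes a call with $I^+=T$. Then $\sum_Ty_T\le Q$.

Run the algorithm on the null and planted instances with the same random choices. The null run evaluates and outputs finitely many points, which almost surely do not include $z^\star$. So, almost surely, if no call of the null run covers $S$, the two runs coincide and the planted run fails. Therefore $\sum_{T\text{ covers }S}y_T\ge2/3$ whenever $P(S)>\epsilon$.

Every remaining set $S$ is covered by $\emptyset$. Thus $\frac32y$, with one extra unit of weight on $\emptyset$, is a fractional cover. This gives $Q\ge\frac23(\tau-1)\ge\tau/3$. ∎

### 3.2 Near-Optimal Covers for Every Posterior

For the uniform posterior, a near-optimal algorithm draws $X\sim\mathrm{Bin}(n+m,1/2)$ and queries a uniformly random set of size $\max(X-m,0)$. The calculation is in Appendix A.

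**Lemma 3.4.** *If $P$ is uniform, then $N/4\le\tau\le N$.*

For unequal weights we mix product distributions. For $\epsilon>0$ and $\lambda\ge0$, define
$$Y_T(\lambda)=\epsilon e^{-\lambda\epsilon}\prod_{i\in T}\big(1-e^{-\lambda p_i}\big).$$

**Lemma 3.5.** *Let $\epsilon>0$ and $S\subseteq[n]$. Then:*

1. $\sum_{T\text{ covers }S}\int_0^\infty Y_T(\lambda)\,d\lambda\ge1/(n+1)$.
2. *If $\bar p\ge0$ and $p_i\le\bar p$ for all $i\in S$, then $\sum_{T\text{ covers }S}\int_0^\infty e^{\lambda\bar p}\,Y_T(\lambda)\,d\lambda\ge1$.*

*Proof of Lemma 3.5.* The case $S=\emptyset$ is immediate. Otherwise, give each $i\in S$ an independent clock that rings at an exponential time $E_i$ of rate $p_i$. Let $T(\lambda)$ be the set of clocks that have rung by time $\lambda$, and let $Z(\lambda)=P(S\setminus T(\lambda))$. For $T\subseteq S$,
$$\Pr[T(\lambda)=T]=e^{-\lambda P(S\setminus T)}\prod_{i\in T}\big(1-e^{-\lambda p_i}\big).$$
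Hence, for any $\alpha\ge0$,
$$\sum_{T\text{ covers }S}\int_0^\infty e^{\lambda\alpha}Y_T(\lambda)\,d\lambda=\mathbb E\int_0^\infty\epsilon\,e^{\lambda\alpha}e^{-\lambda(\epsilon-Z(\lambda))}\,\mathbf 1[Z(\lambda)\le\epsilon]\,d\lambda.\tag{2}$$

Let $\theta$ be the first time at which $Z\le\epsilon$, and let $\xi=\epsilon-Z(\theta)$. Given the history up to $\theta$, the probability that no clock rings in $(\theta,\theta+s]$ is $e^{-sZ(\theta)}$. Keeping only the times between $\theta$ and the next ring, we find that (2) is at least
$$\mathbb E\int_0^\infty\epsilon\,e^{\theta\alpha}e^{-(\theta+s)\xi}e^{-sZ(\theta)}\,ds=\mathbb E\,e^{\theta(\alpha-\xi)},$$
where we used $\xi+Z(\theta)=\epsilon$.

If $\theta>0$, then $\theta=E_i$ for the clock $i$ that brought $Z$ down to at most $\epsilon$, and $\xi<p_i$. Taking $\alpha=\bar p$ proves the second part.

For the first part take $\alpha=0$. Whether or not $\theta>0$, we have $e^{-\theta\xi}\ge\min_{i\in S}e^{-p_iE_i}$. This is the minimum of $|S|$ independent uniform variables on $[0,1]$, and its mean is $1/(|S|+1)$. ∎

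**Lemma 3.6.** *For $\epsilon>0$ and $\Lambda=\Lambda(P,\epsilon)$, we have $\Lambda\le\tau\le(n+1)^2\Lambda$.*

*Proof of Lemma 3.6.* Fix $\lambda\ge0$ and put $\zeta_i=e^{-\lambda p_i}$. Include each $i$ in a random set $S$ independently with probability $1/(2-\zeta_i)$. For every $T$,
$$\Pr[T\text{ covers }S]\le e^{\lambda\epsilon}\,\mathbb E\Big[\mathbf 1[T\subseteq S]\prod_{i\in S\setminus T}\zeta_i\Big]=e^{\lambda\epsilon}\prod_{i=1}^n\frac1{2-\zeta_i}.$$
Indeed, an index in $T$ contributes the factor $\frac1{2-\zeta_i}$, and an index outside $T$ contributes $\frac{1-\zeta_i}{2-\zeta_i}+\frac{\zeta_i}{2-\zeta_i}$, which is the same. Now (1) gives $\tau\ge\Lambda$.

By Lemma 3.5, the weights $y_T=(n+1)\int_0^\infty Y_T(\lambda)\,d\lambda$ form a fractional cover. Summing over $T$ and substituting $s=\lambda\epsilon$ gives
$$\frac{\tau}{n+1}\le\int_0^\infty\epsilon e^{-\lambda\epsilon}\prod_i\big(2-e^{-\lambda p_i}\big)\,d\lambda\le\int_0^\infty\min(\Lambda,2^ne^{-s})\,ds\le\Lambda n\ln2+1.$$
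The last expression is at most $(n+1)\Lambda$ because $\Lambda\ge1$. ∎

### 3.3 The Worst-Case Posterior

For fixed $\epsilon$, we can remove the polynomial loss in the worst case by enumerating over the heavy classifiers.

**Lemma 3.7.** *For fixed $\epsilon\in(0,1)$, every $P$ satisfies $\tau(P,\epsilon)=O(\sqrt n\,\beta(\epsilon)^n)$, with a constant depending only on $\epsilon$.*

*Proof of Lemma 3.7.* Write $\beta=\beta(\epsilon)$ and $\chi(s)=\ln(2-e^{-s})$. We have $\chi(0)=0$, $\chi'(s)=1/(2e^s-1)$ and $\chi''<0$. The function $\chi(s)-\epsilon s$ is maximized at $s^\star=\ln\frac{1+\epsilon}{2\epsilon}>0$, where it equals $\ln\beta$. In particular, $\beta>1$.

Choose $s_0\in(0,s^\star)$ with $\chi(s_0)<\ln\beta$, and let $s_1=2/\epsilon>s^\star$. Choose a constant $C>1$ such that $s\chi'(s)(C-1)\ge\ln2$ on $[s_0,s_1]$. Since $\tau\le2^n$, we may assume that $n\ge2C/\epsilon$.

Call $i$ *light* if $p_i\le C/n$, and let $I$ be the set of light indices. Set
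$$y_T=\int_0^\infty e^{\lambda C/n}\,Y_{T\cap I}(\lambda)\,d\lambda.$$
If $T'$ covers $S\cap I$, then $T'\cup(S\setminus I)$ covers $S$. So $y$ is a fractional cover by the second part of Lemma 3.5. With $\lambda=ns$, its total weight is
$$\epsilon n\int_0^\infty e^{(C-\epsilon n)s}\,\Pi(s)\,ds,\qquad\text{where }\ \Pi(s)=2^{n-|I|}\prod_{i\in I}e^{\chi(snp_i)}.\tag{3}$$

For $s\in[s_0,s_1]$, the logarithm of the factor that index $i$ contributes to $\Pi(s)$ is at most $\chi(s)+s\chi'(s)(np_i-1)$. For light indices this follows from concavity, and for the others from the choice of $C$. Since $\sum_i(np_i-1)=0$, we get $\Pi(s)\le e^{n\chi(s)}$ on this interval. We now split the integral in (3).

- On $[s_0,s_1]$, we have $\chi(s)-\epsilon s\le\ln\beta-\gamma(s-s^\star)^2$ for a constant $\gamma>0$. This part is at most $e^{Cs_1}\beta^n\int_{\mathbb R}e^{-\gamma nt^2}dt=O(\beta^n/\sqrt n)$.
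- On $[0,s_0]$, we have $\Pi(s)\le\Pi(s_0)$. This part is at most $s_0e^{n\chi(s_0)}$, which is exponentially smaller than $\beta^n$.
- On $[s_1,\infty)$, we have $\Pi(s)\le2^n$. This part is at most $2^n\int_{s_1}^\infty e^{-\epsilon ns/2}ds=O((2/e)^n)$.

Multiplying by $\epsilon n$ proves the lemma. ∎

*Proof of Theorem 3.1.* For $\epsilon=0$, a set covers only itself, so $\tau=2^n=\Lambda(P,0)$. The lower bound of part 1 follows from Lemma 3.3. The upper bound follows by calling the oracle on $(T,\emptyset)$ for every $T$. Parts 3 and 4 follow by combining Lemma 3.3 with Lemmas 3.4 and 3.6, respectively.

The upper bound of part 2 follows from Lemmas 3.3 and 3.7. For the lower bound we use part 3. In the sum $\sum_{j\le m}\binom{n+m}{j}$, each term is at most $m/(n+1)\le\epsilon$ times the next, so the sum is $\Theta\big(\binom{n+m}{m}\big)$. Since $m=\epsilon n-O(1)$, Stirling's formula gives
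$$\binom{n+m}{m}=\Theta\bigg(\frac1{\sqrt n}\Big(\frac{(1+\epsilon)^{1+\epsilon}}{\epsilon^\epsilon}\Big)^n\bigg).$$
Therefore $N=\Theta(\sqrt n\,\beta(\epsilon)^n)$. ∎

## 4 The Learner's Optimization Problem

We now turn to the learner. We first show that worst-case approximation is hard, and then give exact and approximate algorithms that apply to every prior.

### 4.1 The Setup: Threshold Classifiers

We work in the test score setting of Cohen et al. Agents are real numbers and $c(x,z)=|x-z|$. Every classifier, including $f$, has the form $\mathbf 1[x\ge t]$ and is identified with its threshold $t$. The prior is supported on $h_1<\dots<h_n$, and $h=h_k\ge f$. We identify a release with its set of indices. Running times count arithmetic operations, comparisons, and evaluations of $D$ on an interval.

For a release $H$, define
$$g_H(z)=\Pr_{h'\sim\pi|_H}[h'\le z]-z,\qquad M_H=\max_{z\ge h}g_H(z).$$
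The *margin* of an agent $x<h$ is
$$\Delta_H(x)=M_H-\max_{x\le z<h}g_H(z).$$
This is the utility of her best accepted move minus that of her best rejected move. We put $\Delta_H(x)=\infty$ for $x\ge h$. The next lemma is proved in Appendix B. The cutoff $R_H$ is the one introduced by Cohen et al.

**Lemma 4.1.** *For every release $H$:*

1. *Agent $x$ is accepted if and only if $\Delta_H(x)>0$.*
2. *The function $\Delta_H$ is nondecreasing, and is $1$-Lipschitz on $(-\infty,h)$.*
3. *There is a unique $R_H<h$ such that $g_H(R_H)=M_H$ and $g_H<M_H$ on $(R_H,h)$. It satisfies $R_H\ge h-1$, and $x$ is accepted if and only if $x>R_H$.*

It follows that $U(H)=\mathrm{acc}(R_H)$, where
$$\mathrm{acc}(r)=1-\Pr_{x\sim D}[r<x<f]-\Pr_{x\sim D}[f\le x\le r].$$
This function is nondecreasing for $r<f$ and nonincreasing for $r\ge f$.

### 4.2 Inapproximability for Arbitrary Priors

Like Cohen et al., we reduce from Partition. The new ingredient is a heavy threshold below $h$, which holds back the unqualified agents only when the released weight is exactly right.

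**Theorem 4.2.** *Let $f=0.5$ and $h=0.7$. Fix any distribution $D$ on $[0.1,1]$ with no atom at $0.5$ and with $\rho:=\Pr_{x\sim D}[x\ge f]<1$. Given a rational prior over thresholds in $[0,1]$, it is NP-hard to distinguish between the following cases:*

1. *Some release has $U(H)=1$.*
2. *Under every release all agents are accepted, so $U(H)=\rho$ for every $H$.*

*Proof of Theorem 4.2.* In Partition, we are given positive rationals $a_1,\dots,a_m$, scaled to have sum $2$, and must decide whether some subset has sum $1$. Let the prior be proportional to the following weights.

| Threshold | $0.5$ | $h=0.7$ | $0.8+\frac{j}{10m}$ for $j\in[m]$ | $1$ |
|---|---|---|---|---|
| Weight | $5$ | $2$ | $a_j$ | $2$ |

Suppose that a subset has sum $1$. Release its thresholds together with $0.5$, $0.7$ and $1$. The total weight is $10$, so $g_H(0.5)=g_H(0.7)=g_H(1)=0$. At every other released threshold $z$ we have $g_H(z)\le0.8-z<0$. Hence $M_H=0$, $R_H=0.5$ and $U(H)=1$.

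Suppose that no subset has sum $1$, and let $H$ be any release. If $0.5\notin H$, then for $z\in[0.1,h)$ we have $g_H(z)=-z<0=g_H(1)\le M_H$. So all agents are accepted.

If $0.5\in H$, let $\ell\le11$ be the total released weight. To have $\ell=10$, the release would need the threshold $1$ and a subset of sum $1$, so $\ell\ne10$.

- If $\ell<10$, then $g_H(0.7)-g_H(0.5)=2/\ell-0.2>0$.
- If $\ell>10$, then $g_H(1)-g_H(0.5)=0.5-5/\ell>0$.

In both cases $M_H>g_H(0.5)\ge5/11-0.5>-0.1$. On $[0.1,0.5)$ we have $g_H\le-0.1$, and on $[0.5,h)$ we have $g_H\le g_H(0.5)$. So again all agents are accepted. ∎

Taking $D$ uniform on $[0.1,0.5+\eta]$, for small $\eta\ge0$, makes $\rho$ arbitrarily small or zero. Thus, unless P = NP, no polynomial-time algorithm guarantees a positive approximation ratio or a constant additive error below $1$. This holds even when $D$ is uniform with density at most $2.5$. The same instances show that it is NP-hard to tell whether the best false positive rate is $0$ or $1$.

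### 4.3 An Exact Algorithm for Arbitrary Priors

Suppose that the prior is proportional to positive integers $w_1,\dots,w_n$ with sum $W$. As in the algorithm of Cohen et al. for uniform priors, we guess the total released weight $\ell$ and the threshold $h_i=\mathrm{BR}(h,H)$. The constraints on the release then separate.

For $i\ge k$ and $\ell\in[W]$, an *$(i,\ell)$-decomposition* is a triple $(A,B,C)$ of index sets with $w(A)+w(B)+w(C)=\ell$ such that:

- **(A)** $h_v\le r$ for all $v\in A$, where $r:=h_i-w(B)/\ell$.
- **(B)** $\{k,i\}\subseteq B\subseteq[i]$, and $w(B\cap(v,i])>\ell(h_i-h_v)$ for all $v\in B\setminus\{i\}$.
- **(C)** $C\subseteq\{i+1,\dots,n\}$, and $w(C\cap(i,v])\le\ell(h_v-h_i)$ for all $v\in C$.

**Lemma 4.3.** *The three sets of a decomposition are disjoint, and their union is a release with cutoff $r$. Every release arises in this way.*

*Proof of Lemma 4.3.* If $w(H)=\ell$ and $z<z'$, then
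$$\ell\big(g_H(z')-g_H(z)\big)=w(\{v\in H:z<h_v\le z'\})-\ell(z'-z).\tag{4}$$

Given a decomposition, (B) implies that $w(B)>\ell(h_i-h_v)$, and hence $h_v>r$, for every $v\in B$. So the sets are disjoint and $r<h$. Let $H$ be their union. By (4), $g_H(r)=g_H(h_i)$. Also by (4), $g_H(h_v)<g_H(h_i)$ for $v\in B\setminus\{i\}$, and $g_H(h_v)\le g_H(h_i)$ for $v\in C$. Since $g_H$ strictly decreases between released thresholds, $M_H=g_H(h_i)$ and $R_H=r$.

Conversely, given $H$, let $\ell=w(H)$ and let $h_i$ be the smallest maximizer of $g_H$ on $[h,\infty)$, which is a released threshold. Split $H$ according to the intervals $(-\infty,R_H]$, $(R_H,h_i]$ and $(h_i,\infty)$. We have $g_H(R_H)=g_H(h_i)$, with $g_H<g_H(h_i)$ on $(R_H,h_i)$ and $g_H\le g_H(h_i)$ beyond $h_i$. By (4), these facts give $r=R_H$ and conditions (A), (B) and (C). ∎

Write $\mathrm{rk}(r)$ for the number of thresholds that are at most $r$.

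**Theorem 4.4.** *For every $D$ and every prior with integer weights of total $W$, an optimal release can be computed in time $O(n^2W^2)$.*

*Proof of Theorem 4.4.* For each pair $(i,\ell)$, we compute the following subsets of $\{0,\dots,W\}$.

1. Start with $J=\{w_i\}$. For $v=i-1,\dots,1$, let $J'=\{j+w_v:j\in J,\ j>\ell(h_i-h_v)\}$. Replace $J$ by $J'$ if $v=k$, and by $J\cup J'$ otherwise. At the end, $J$ consists of the weights of the sets satisfying (B).
2. Start with $\Sigma=\{0\}$. For $v=i+1,\dots,n$, replace $\Sigma$ by $\Sigma\cup\{s+w_v:s\in\Sigma,\ s+w_v\le\ell(h_v-h_i)\}$. At the end, $\Sigma$ consists of the weights of the sets satisfying (C).
3. Let $\Sigma_0=\Sigma$, and let $\Sigma_v=\Sigma_{v-1}\cup(\Sigma_{v-1}+w_v)$ for $1\le v<k$. Then $\Sigma_v$ consists of the values $w(A)+w(C)$ with $A\subseteq[v]$ and $C$ satisfying (C).

A decomposition with $w(B)=j$ exists exactly when $j\in J$ and $\ell-j\in\Sigma_{\mathrm{rk}(h_i-j/\ell)}$. Among all feasible triples $(i,\ell,j)$, choose one that maximizes $\mathrm{acc}(h_i-j/\ell)$, and recover the sets by backtracking. The resulting release is optimal by Lemma 4.3. There are at most $nW$ pairs, and each takes time $O(nW)$. ∎

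The algorithm lists every attainable cutoff, so it also minimizes the false positive rate.

### 4.4 A Faster Algorithm for Discrete Uniform Priors

**Theorem 4.5.** *For every $D$ and the uniform prior on $n$ thresholds, an optimal release can be computed in time $O(n^2\log n)$.*

*Proof of Theorem 4.5.* All weights are $1$. Fix $(i,\ell)$. Define $\phi(v)=v-\ell h_v$ for $v\in[n]$, and $\phi(v)=\infty$ for $-n\le v\le0$. We express each condition in terms of $\phi$.

*Condition (C).* Among sets of size $s$, the $s$ largest indices satisfy (C) if any set does. They do so exactly when $s\le n-v+\ell(h_v-h_i)$ for all $v\ge i$. Thus the possible sizes are $0,\dots,\kappa$, where
$$\kappa=\Big\lfloor n-\ell h_i-\max_{v\ge i}\phi(v)\Big\rfloor.$$

*Condition (B).* Let $v^\star\ge0$ be the largest $v<i$ with $\phi(v)\ge\phi(i)$. A valid $B$ contains no index that is at most $v^\star$. Indeed, the largest such index $v$ in $B$ would satisfy
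$$|B\cap(v,i]|\le i-v^\star\le\ell(h_i-h_{v^\star})\le\ell(h_i-h_v).$$
Let $j_0=1$ if $i=k$, and let $j_0=\lfloor\ell(h_i-h)\rfloor+2$ otherwise. The constraint at index $k$ forces $|B|\ge j_0$. So a valid $B$ of size $j$ requires
$$v^\star<k\qquad\text{and}\qquad j_0\le j\le i-v^\star.\tag{5}$$
These conditions are also sufficient. Take the $j$ largest indices in $[i]$, and replace the smallest by $k$ if $k$ is missing. The constraints at the retained indices hold because $\phi(v)<\phi(i)$ for $v^\star<v<i$. The constraint at an inserted $k$ holds because $j\ge j_0$.

*Condition (A) and the total size.* We need $0\le\ell-j\le\kappa+\mathrm{rk}(h_i-j/\ell)$. With $a=\ell-\kappa-j$, the second inequality says that $a\le0$ or $h_a\le h_i-j/\ell$. So the requirement is
$$j\le\ell\qquad\text{and}\qquad\phi(\ell-\kappa-j)\ge\ell-\kappa-\ell h_i.\tag{6}$$

Since $\mathrm{acc}$ is monotone on each side of $f$, only two values of $j$ satisfying (5) and (6) matter. They are the largest with $j\le\ell(h_i-f)$ and the smallest with $j>\ell(h_i-f)$.

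Finding either value, or finding $v^\star$, amounts to locating the first or last index in an interval at which $\phi$ is at least a given number. Computing $\kappa$ takes one range maximum. A balanced tree of maxima of $\phi$, built in time $O(n)$ for each $\ell$, answers each such query in time $O(\log n)$. The floors matter only within $[0,n]$ and can be found by binary search. There are at most $n^2$ pairs $(i,\ell)$, and the best release is assembled once at the end. ∎

### 4.5 An Approximation Scheme for Arbitrary Priors

The reduction in Theorem 4.2 relies on agents who are indifferent between an accepted move and a rejected one. The next theorem shows that near-indifference is the only obstacle, whatever the weights.

**Theorem 4.6.** *For every prior and every $\delta\in(0,1)$, one can compute in time $\mathrm{poly}(n,1/\delta)$ a list of releases with the following property. For each release $H$, some $H'$ in the list gives the same outcome as $H$ to every agent with $|\Delta_H(x)|\ge\delta$. In particular, for every $D$, the best release $\hat H$ in the list satisfies*
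$$U(\hat H)\ge\max_H\Big(U(H)-\Pr_{x\sim D}\big[|\Delta_H(x)|<\delta\big]\Big).$$

*Proof of Theorem 4.6.* We first fix two points $a,b<h$ and build a list that contains, for every $H$, a release $H'$ with
$$|\Delta_{H'}(x)-\Delta_H(x)|\le\delta/4\qquad\text{for }x\in\{a,b\}.\tag{7}$$

Let $K=\lceil16n/\delta\rceil$. Try each prior probability $\omega\ge\pi(h)$ as the largest one in the release. Keep the indices with $\pi(h_v)\le\omega$, and give them integer weights $w_v=\lceil K\pi(h_v)/\omega\rceil$. For the right $\omega$, the release $H$ has weight $\ell\in[K,nK]$.

Consider any release of kept indices with weight $\ell\ge K$. Rounding accounts for less than $n$ of this weight, so it changes the posterior by at most $n/K$ in total variation. It therefore changes each margin by at most $2n/K\le\delta/8$.

For each $\omega$ and $\ell$, scan the thresholds and the points $a,b$ from left to right. At each kept threshold, decide whether to include it, always including $h$. At a scanned point $z$, let $s\le\ell$ be the weight included up to and including $z$, and assign $z$ the value $s/\ell-z$. The *state* of the scan consists of $s$ and the largest values seen so far in each of $[a,h)$, $[b,h)$ and $[h,\infty)$.

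Each of the three maxima has $O(n\ell)$ possible values, so there are polynomially many states. The next state depends only on the current state and the next decision. We can therefore maintain one partial release for every reachable state. A final state with $s=\ell$ determines both rounded margins, so the representatives of these states satisfy (7).

The full list is the union of these lists over all $a,b$ in the grid $\{h-j\delta/2:1\le j\le\lceil2/\delta\rceil\}$. Given $H$, let $a$ be the largest grid point with $\Delta_H(a)\le-\delta/2$, and let $b$ be the smallest with $\Delta_H(b)\ge\delta/2$. If either does not exist, choose it arbitrarily. Take $H'$ satisfying (7).

Agents outside $(h-1,h)$ have the same outcome under every release, so let $x\in(h-1,h)$. We apply Lemma 4.1.

- If $\Delta_H(x)\ge\delta$, then a grid point in $[x-\delta/2,x]$ has margin at least $\delta/2$. Hence $b\le x$ and $\Delta_{H'}(x)\ge\Delta_{H'}(b)>0$.
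- If $\Delta_H(x)\le-\delta$, then $x\le R_H-\delta$, and a grid point in $[x,x+\delta/2]$ has margin at most $-\delta/2$. Hence $a\ge x$ and $\Delta_{H'}(x)\le\Delta_{H'}(a)<0$. ∎

With a little randomness in the thresholds, the same algorithm competes with the true optimum.

**Theorem 4.7.** *Fix $f$, $h$, arbitrary prior probabilities, and a distribution $D$ with density at most $L$. Let each of the other $n-1$ thresholds be drawn independently and uniformly from an arbitrary interval of length $\sigma$. Then the release $\hat H$ of Theorem 4.6, computed from the realized thresholds, satisfies*
$$\mathbb E\Big[\max_HU(H)-U(\hat H)\Big]\le\delta\,(L+3n/\sigma).$$
*Thus expected additive error $\eta$ is achievable in time $\mathrm{poly}(n,L,1/\sigma,1/\eta)$.*

*Proof of Theorem 4.7.* Let $t$ be the vector of random thresholds. We view a release as a set of labels, so that it remains defined when thresholds move. Write $\mathrm{OPT}(t)=\max_HU(H)$ and $\mathrm{ALG}(t)=U(\hat H)$. Call $t$ *good* if each coordinate lies outside $[h-\delta,h]$ and is more than $\delta$ from both ends of its interval. Then $t$ is good with probability at least $1-3n\delta/\sigma$.

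Fix $\alpha\in[0,1]$. We claim that
$$\Pr[\mathrm{ALG}\ge\alpha-L\delta]\ge\Pr[\mathrm{OPT}\ge\alpha]-3n\delta/\sigma.\tag{8}$$
The function $\mathrm{acc}$ is $L$-Lipschitz and unimodal. So the set $\{r\in[h-1,h]:\mathrm{acc}(r)\ge\alpha\}$ is either empty, in which case (8) is trivial, or an interval $[a,b]$ that does not depend on $t$.

Define a map $\psi$ on good vectors. It moves coordinates that are at most $b$ down by $\delta$, moves coordinates in $(b,h)$ up by $\delta$, and fixes coordinates above $h$. This map is injective and is a translation on each of finitely many pieces. It also keeps each coordinate in its interval. It therefore preserves the probability of any set of good vectors.

Suppose that $t$ is good and $\mathrm{OPT}(t)\ge\alpha$. Take $H$ with $r=R_H\in[a,b]$, and use primes for quantities computed at $\psi(t)$. No threshold crosses $h$, so $M'_H=M_H$.

All thresholds that are at most $r$ move down, so $g'_H(r-\delta)\ge g_H(r)+\delta=M_H+\delta$. This gives $\Delta'_H(a-\delta)\le-\delta$. For $z\in[b+\delta,h)$ we have $g'_H(z)=g_H(z-\delta)-\delta\le M_H-\delta$. This gives $\Delta'_H(b+\delta)\ge\delta$, which also holds trivially if $b+\delta\ge h$.

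By Theorem 4.6, the list computed at $\psi(t)$ contains a release that rejects $a-\delta$ and accepts $b+\delta$. Its cutoff is within $\delta$ of $[a,b]$, so $\mathrm{ALG}(\psi(t))\ge\alpha-L\delta$. This proves (8). Integrating (8) over $\alpha\in[0,1]$ proves the theorem. ∎

## Conclusion

The oracle complexity of the agents' problem equals a fractional covering number up to a constant factor, and we have found its worst-case order for every fixed additive error. The learner's problem is inapproximable in the worst case, but becomes tractable when the prior has small integer weights or the thresholds are slightly perturbed.

Two questions remain. Is there an explicit formula for $Q(P,\epsilon)$ that is accurate up to a constant factor for every posterior? And do the algorithms for the learner extend to linear classifiers in two or more dimensions?

## References

- S. Avasarala, S. Wang and J. Ziani. The disparate effects of partial information in Bayesian strategic learning. *AIES*, 2025.
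- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.
- L. Blumrosen and N. Nisan. On the computational power of demand queries. *SIAM Journal on Computing*, 2009.
- M. Brückner and T. Scheffer. Stackelberg games for adversarial prediction problems. *KDD*, 2011.
- L. Cohen, S. Sharifi-Malvajerdi, K. Stangl, A. Vakilian and J. Ziani. Bayesian strategic classification. *NeurIPS*, 2024. Theorem numbers refer to arXiv:2402.08758.
- J. N. Cooper, R. B. Ellis and A. B. Kahng. Asymmetric binary covering codes. *Journal of Combinatorial Theory, Series A*, 2002.
- B. C. Esmer, A. Kulik, D. Marx, D. Neuen and R. Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. arXiv:2206.13481, 2022.
- B. C. Esmer, A. Kulik, D. Marx, D. Neuen and R. Sharma. Approximate monotone local search for weighted problems. arXiv:2308.15306, 2023.
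- J. Gan, M. Han, J. Wu and H. Xu. Robust Stackelberg equilibria. arXiv:2304.14990, 2023.
- G. Ghalme, V. Nair, I. Eilat, I. Talgam-Cohen and N. Rosenfeld. Strategic classification in the dark. *ICML*, 2021.
- M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. *ITCS*, 2016.
- I. Hikri and N. Rosenfeld. Ambiguous strategic classification. arXiv:2606.10137, 2026.
- O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 1975.
- E. L. Lawler and J. M. Moore. A functional equation and its application to resource allocation and sequencing problems. *Management Science*, 1969.
- H. Shao, S. Xie and K. Yang. Should decision-makers reveal classifiers in online strategic classification? *ICML*, 2025.
- D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

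## A Missing Proofs of Section 3

*Proof of Lemma 3.4.* Here $T$ covers $S$ exactly when $T\subseteq S$ and $|S\setminus T|\le m$. Let $X\sim\mathrm{Bin}(n+m,1/2)$, so that $\Pr[X\le m]=1/N$. For integers $t\ge0$ and $0\le d\le m$, put $b_d(t)=\prod_{i=1}^d\frac{m-i+1}{t+i}$, and define
$$\Phi(t)=2^{-(n+m)}\sum_{j=0}^m\frac{(n+m)!\,t!}{n!\,j!\,(t+m-j)!}=2^{-(n+m)}\binom{n+m}{m}\sum_{d=0}^mb_d(t).$$
The function $\Phi$ is nonincreasing, and $\Phi(n)=1/N$.

*Upper bound.* Let $T$ be a uniformly random set of size $\max(X-m,0)$, and let $|S|=s$. If $s\le m$, then $\emptyset$ covers $S$, and $\Pr[T=\emptyset]=1/N$. If $s>m$, then expanding the binomial coefficients gives
$$\Pr[T\text{ covers }S]=2^{-(n+m)}\sum_{j=0}^m\binom{n+m}{s-j+m}\frac{\binom sj}{\binom n{s-j}}=\Phi(s)\ge\frac1N.$$
So $N$ times the distribution of $T$ is a fractional cover.

*Lower bound.* Let $k_0=\lfloor(n-m)/2\rfloor$. For each $s\le k_0+m=\lfloor(n+m)/2\rfloor$, spread mass $\Pr[X=s]$ evenly over the sets of size $s$. The resulting measure $\nu$ has total mass at least $1/2$. A set $T$ of size $k\le k_0$ covers mass
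$$2^{-(n+m)}\sum_{j=0}^m\binom{n+m}{k+j}\frac{\binom{n-k}{j}}{\binom n{k+j}}=\Phi(n-k).$$
If $|T|>k_0$, then every set in the support of $\nu$ that $T$ covers is also covered by any $k_0$-element subset of $T$. By (1), it is thus enough to prove that $\Phi(t)\le2/N$ for $t\ge(n+m)/2$.

For $1\le i\le m/2$, the inequality of arithmetic and geometric means gives
$$(m-2i+1)(n+i)\le\Big(\frac{n+m}2\Big)^2\le t^2.$$
Since also $m-2i+2\le m-i+1$, we get
$$\frac{m-2i+2}{t+2i-1}\cdot\frac{m-2i+1}{t+2i}\le\frac{m-i+1}{n+i}.$$
Multiplying over $i\le d$ shows that $b_{2d}(t)\le b_d(n)$ whenever $2d\le m$. Moreover, $b_d(t)$ is nonincreasing in $d$ because $t\ge m$, so each odd term is at most the preceding even term. Hence $\Phi(t)\le2\Phi(n)=2/N$. ∎

## B Missing Proofs of Section 4.1

*Proof of Lemma 4.1.* The function $g_H$ is right-continuous, jumps up at each released threshold, and has slope $-1$ elsewhere. Its maximum over $[x,h)$ or $[h,\infty)$ is therefore attained at the left endpoint or at a released threshold.

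Moving down never helps an agent, and $u_x(z,H)=g_H(z)+x$ for $z\ge x$. Ties go to the cheaper move. So an agent $x<h$ reaches $h$ exactly when $M_H>\max_{x\le z<h}g_H(z)$. This proves the first part.

The maximum of $g_H$ over $[x,h)$ is nonincreasing in $x$. If $x\le z\le x'<h$, then $g_H(z)\le g_H(x')+(x'-x)$. So this maximum drops by at most $x'-x$ when $x$ increases to $x'$. This proves the second part.

Finally, $g_H(h-1)\ge1-h\ge M_H$. On the other hand, $g_H<M_H$ just to the left of $h$, because $g_H$ jumps at $h$. Since $g_H$ is upper semicontinuous, there is a largest $r<h$ with $g_H(r)\ge M_H$, and $r\ge h-1$. Right-continuity gives $g_H(r)=M_H$. This $r$ is the only point with the two stated properties, and $\Delta_H(x)>0$ exactly when $x>r$. ∎
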